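\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{reminder}{Reminder}

\title{A Short Proof of the Axiomatic Characterization\\ of Minimum Spanning Tree Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing protocol can be specified by the way it reacts to changes in the network. Lev, Tennenholtz and Zohar gave five such requirements (robustness, scale invariance, shift invariance, monotonicity and ``first hop'') to characterize minimum spanning tree routing. We give a short proof of their theorem, which replaces their induction along Kruskal's algorithm with a single construction and allows equal weights.

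We take monotonicity in the form they describe in words and use in their proofs, and we apply robustness to every edge, bridges included. On simple graphs the theorem is false if either convention is dropped, and one of our examples exposes a gap in the original induction. If parallel edges are allowed, the convention on bridges is unnecessary. We also give short proofs that their other two sets of axioms force shortest path routing (for nonnegative weights) and weakest link routing.
\end{abstract}

\section{Introduction}

When many agents send information to one destination, each of them decides very little: it picks the neighbor that gets its messages next. A designer of the network, on the other hand, cares about the whole tree that these decisions form. Lev, Tennenholtz and Zohar~\cite{LTZ} connect the two points of view with axioms. Their first theorem says that if agents mind only the cost of their own first step, and the routing reacts sensibly to link failures and to changes of weight, then the tree has minimum total weight.

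Their proof follows Kruskal's algorithm, and repeats a rescaling argument for each edge the algorithm accepts. That argument compares two edges at the same node. The difficulty in the theorem is that a tree can fail to be minimal because of two edges that are far apart, and the induction in~\cite{LTZ} does not cover this case (see Section~\ref{sec:tight}).

We use the rescaling argument once, to show that every node takes its lightest available edge. To compare two distant edges we join them by a new path whose weights increase from the lighter edge to the heavier one. If the routing preferred the heavier edge, some node on this path would take the heavier of its two edges while the lighter one is available. This is the whole proof.

With the axioms as given in Section~\ref{sec:axioms}, where robustness covers bridges and monotonicity covers every edge on a cycle, we prove the following statements of~\cite{LTZ}:
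\begin{itemize}
\item {\bf Minimum spanning tree:} Axioms 1--5 force a minimum spanning tree, and a minimum spanning tree rule satisfies them. This is our main subject.
\item {\bf Shortest path:} Axioms 1, 2, 4 and 6 force shortest paths when weights are nonnegative.
\item {\bf Weakest link:} Axioms 1--3, the inverse form of Axiom 4, and Axiom 7 force weakest link routing.
\end{itemize}

After reviewing earlier work we give the model and the axioms, and then the three proofs. We end by showing why the two conventions are needed for the main theorem.

\section{Related Work}

The model, the axioms and the three theorems are due to Lev, Tennenholtz and Zohar~\cite{LTZ}, and we know of no proofs other than theirs. We take two ideas from them: using robustness to pass to a graph with one cycle, and pushing an edge out of the tree by monotonicity before restoring its weight with an affine map. In particular, Lemma~\ref{lem:local} is essentially the base case of their induction, and Sections~\ref{sec:sp} and~\ref{sec:wl} streamline their arguments. What is new here is the increasing path in the proof of Theorem~\ref{thm:mst}, and the results of Section~\ref{sec:tight}.

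Trees in which every node takes its best available option are the solutions of the stable paths problem of Griffin, Shepherd and Wilfong~\cite{GSW}. For preferences that depend on the next hop, they appear as the stable spanning trees of~\cite{LVW}, and as equilibria of forwarding and spanning tree games~\cite{EEMP,GM}. Minimum spanning trees are known to be such equilibria~\cite{EEMP}. We need a statement in the other direction: a \emph{robust} rule that always selects an equilibrium always selects a minimum spanning tree.

The optimality conditions that we use for spanning trees and for paths are classical (see, e.g.,~\cite{AMO}). We include their short proofs.

\section{Setup}

A graph $G(V,E,W)$ is finite, connected and simple, has real edge weights $W$, and contains a destination $d$. As in~\cite{LTZ}, there is no bound on the number of nodes.\footnote{The proofs of Theorems~\ref{thm:mst} and~\ref{thm:wl} also work if weights must be positive. The affine maps they use have the form $t\mapsto\lambda t+(1-\lambda)c$, where $0<\lambda\le1$ and $c$ is an existing weight.}

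\begin{definition}
A \emph{routing function} $f$ assigns a spanning tree $f_d(G)$ to each graph $G$ and destination $d$. The \emph{route} of a node $v$ is its path to $d$ in this tree. For $v\neq d$, the first edge of the route is the \emph{first hop} of $v$, and an edge $(v,y)\in E$ is \emph{available} to $v$ if the route of $y$ avoids $v$.
\end{definition}

We consider three kinds of spanning trees:
\begin{itemize}
\item A \emph{minimum spanning tree} (MST) has the least total weight.
\item In a \emph{shortest path tree}, the route of each node has the least total weight among its paths to $d$.
\item In a \emph{weakest link tree}, the route of each node has the greatest minimum edge weight among its paths to $d$.
\end{itemize}

\section{Axioms}\label{sec:axioms}

We keep the numbering of~\cite{LTZ}.

\begin{axiom}[Robustness]
When an edge is deleted, every node whose route avoided that edge keeps its route.
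\end{axiom}

This axiom is stated in~\cite{LTZ} for an arbitrary edge, and the abstract there describes it as covering added nodes too, but the deletion of a bridge is not discussed. We include that case: $f$ is then applied to the component containing $d$.

\begin{axiom}[Scale Invariance]
Multiplying all weights by the same positive number does not change the tree.
\end{axiom}

\begin{axiom}[Shift Invariance]
Adding the same number to all weights does not change the tree.
\end{axiom}

Together, these two axioms let us apply any increasing affine map to the weights.

\begin{axiom}[Monotonicity]
With all other weights fixed, an edge that lies on a cycle is left out of the tree once its weight is large enough. \emph{Inverse monotonicity} is the same with ``small'' in place of ``large''.
\end{axiom}

This is the axiom as it is introduced in words, and as it is applied, in~\cite{LTZ}. The displayed version there constrains only edges that $f$ already omits under some weighting. That version is too weak for the theorem (Proposition~\ref{prop:false}).

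\begin{axiom}[First Hop]
If two weightings of a graph make the same edges available to $v$, and agree on those edges, then $v$ has the same first hop under both.
\end{axiom}

The last two axioms are not needed for the main theorem. They concern a graph with exactly one cycle, and a node $v$ on that cycle with two paths $p_1,p_2$ to $d$.

\begin{axiom}[Path Cardinal Invariance]
For $e'\in p_1$ and $e''\in p_2$, adding the same real number to the weight of each edge in $\{e',e''\}$ does not change the route of $v$.
\end{axiom}

\begin{axiom}[Path Ordinal Invariance]
Let $e'\in p_i$ be neither a lightest nor a heaviest edge of $p_1\cup p_2$. Changing its weight does not change the route of $v$, provided that no edge of $p_i$ that weighed at most as much as $e'$ ends up heavier than $e'$.
\end{axiom}

Robustness will be used in the following form.

\begin{observation}\label{obs:sub}
If $f$ is robust and $H$ is a connected subgraph of $G$ containing the route of $v$, then $v$ has the same route in $H$ as in $G$.
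\end{observation}

\begin{proof}
Delete the edges outside $H$ one at a time.
\end{proof}

For example, let $e=(v,y)$ be available to $v$ and different from its first hop. Let $p_1$ be the route of $v$, and let $p_2$ be $e$ followed by the route of $y$. We call $H=p_1\cup p_2$ the \emph{fork} of $v$ and $e$. It has exactly one cycle, made of the edges that $p_1$ and $p_2$ do not share, and $v$ is a node of degree two on that cycle. Observation~\ref{obs:sub}, applied to $v$ and to $y$, gives $f_d(H)=H-e$.

\section{Minimum Spanning Tree}

\begin{theorem}\label{thm:mst}
If $f$ satisfies Axioms 1--5 as given in Section~\ref{sec:axioms}, then $f_d(G)$ is a minimum spanning tree for every $G$ and $d$. Conversely, the MST rule with a fixed tie-breaking order satisfies these axioms.
\end{theorem}

\begin{reminder}\label{rem:cut}
If a spanning tree $T$ is not minimum, then for some $g\in T$ there is an edge $e$, lighter than $g$, that joins the two components of $T-g$.
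\end{reminder}

Indeed, take an MST $T^*$ sharing as many edges as possible with $T$, and take $g\in T\setminus T^*$. The path in $T^*$ between the ends of $g$ has an edge $e$ joining the components of $T-g$. The spanning tree $T^*-e+g$ shares more edges with $T$, so it is not minimum, and $W(e)<W(g)$.

\begin{lemma}\label{lem:local}
Under Axioms 1--5, the first hop of a node is a lightest edge available to it.
\end{lemma}

\begin{proof}
Suppose $v$ has first hop $g$ and a lighter available edge $e$. In their fork $H$ the tree is $H-e$. By monotonicity, raising the weight of $g$ to some $M\ge W(g)$ makes the tree $H-g$. It remains $H-g$ after we apply the increasing affine map that fixes $W(e)$ and sends $M$ to $W(g)$. Now $e$ and $g$ have their original weights. Both are available to $v$ in both trees, since $v$ is a leaf of each. Yet the first hop of $v$ has changed, contrary to Axiom~5.
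\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mst}]
Suppose $T=f_d(G)$ is not minimum. Take $g$ and $e=(v_0,y)$ as in Reminder~\ref{rem:cut}, with $y$ in the component of $d$. The route $v_0,v_1,\ldots,d$ passes through $g$, so it has a first edge $(v_k,v_{k+1})$ that is heavier than $e$. This edge is $g$ or comes before $g$, so the route of $y$ avoids $v_0,\ldots,v_k$.

For $i=1,\ldots,k$ add a new node $c_i$ adjacent to $v_{i-1}$ and $v_i$. Choose the new weights so that weights strictly increase along the walk
\[
Q=(y,\ v_0,\ c_1,\ v_1,\ \ldots,\ c_k,\ v_k,\ v_{k+1}).
\]
Both edges at $c_i$ are heavier than $e$, and hence heavier than $(v_{i-1},v_i)$. So neither of $v_{i-1},v_i$ routes through $c_i$ to the other: the direct edge would be available and lighter, contrary to Lemma~\ref{lem:local}. Thus the routes of the old nodes stay inside $G$, and by Observation~\ref{obs:sub} they are unchanged.

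Now keep only $Q$ and the routes of $y$ and $v_k$. These two routes are again unchanged, and each inner node of $Q$ has just two edges, one going back along $Q$ and one going forward. Let $w$ be the first inner node whose first hop goes forward; there is one, since the first hop of $v_k$ does. The node before $w$ is $y$, or routes back along $Q$ to $y$, so its route avoids $w$. Hence the backward edge at $w$ is available and is lighter than its first hop. This contradicts Lemma~\ref{lem:local}.

\medskip
For the converse, order the edges by weight, breaking ties by a fixed order on pairs of node names. Kruskal's algorithm~\cite{Kru} then returns the MST consisting of the edges that are not last on any cycle.
\begin{description}
\item[Robustness] A deletion creates no cycle, so the surviving tree edges stay in the tree.
\item[Scale and shift invariance] The order of the edges does not change.
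\item[Monotonicity] A heavy enough edge is last on every cycle through it.
\item[First hop] Any available edge other than the first hop closes a cycle with the tree. That cycle contains the first hop, and its only non-tree edge must be last on it. So the first hop is the earliest available edge, which depends only on the available edges and their weights.\qedhere
\end{description}
\end{proof}

\section{Shortest Path}\label{sec:sp}

Shortest path trees need not exist when there are negative weights, so in this section all weightings are nonnegative.

\begin{theorem}\label{thm:sp}
If $f$ satisfies Axioms 1, 2, 4 and 6 as given in Section~\ref{sec:axioms}, then $f_d(G)$ is a shortest path tree for every $G$ with nonnegative weights and every $d$.
\end{theorem}

\begin{proof}
Let $\ell(v)$ be the total weight of the route of $v$. It suffices to show that $\ell(v)\le W(v,y)+\ell(y)$ for all adjacent $v,y$, since these inequalities can be summed along any path to $d$. Suppose this fails for $e=(v,y)$. Then $\ell(y)<\ell(v)$, so $e$ is available to $v$. It is not the first hop, for which equality holds. In their fork, $v$ uses $p_1$ although $\Delta=W(p_1)-W(p_2)$ is positive.

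Axiom 6 lets us change the weight of a shared edge freely (take $e'=e''$), and add the same amount to an edge of $p_1\setminus p_2$ and an edge of $p_2\setminus p_1$. These moves connect any two weightings of the fork with the same $\Delta$. To see this, use them to correct all edges except the two at $v$; those two are then off by the same amount, and one more move corrects both. Performing all increases before all decreases keeps the weights nonnegative.

So the route of $v$ depends only on $\Delta$, and by scale invariance it is $p_1$ whenever $\Delta>0$. But making the first edge of $p_1$ heavy enough keeps $\Delta>0$ and, by monotonicity, sends $v$ along $p_2$, a contradiction.
\end{proof}

\section{Weakest Link}\label{sec:wl}

\begin{theorem}\label{thm:wl}
If $f$ satisfies Axioms 1--3, inverse monotonicity and Axiom 7 as given in Section~\ref{sec:axioms}, then $f_d(G)$ is a weakest link tree for every $G$ and $d$.
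\end{theorem}

\begin{proof}
Let $b(v)$ be the least weight on the route of $v$, with $b(d)=\infty$. It suffices to show that $b(v)\ge\min\{W(v,y),b(y)\}$ for all adjacent $v,y$, since these inequalities can be chained along any path to $d$. Suppose this fails for $e=(v,y)$. Then $b(y)>b(v)$, so $e$ is available to $v$, and again it is not the first hop. In their fork, $v$ uses $p_1$, although the least weight $m=b(v)$ occurs only on $p_1\setminus p_2$. Fix an edge $g$ of weight $m$, and let $N>m$ be the greatest weight in the fork.

We may assume that no other edge has weight $m$. Otherwise, give the other such edges distinct weights above $m$ and below all remaining weights. Axiom 7 allows us to lower them back to $m$, lightest first, so $v$ has the same route under both weightings.

By inverse monotonicity, lowering the weight of $g$ to some $m'<m$ sends $v$ along $p_2$. This remains so after we apply the increasing affine map that fixes $N$ and sends $m'$ to $m$. The net effect of these two steps is only to raise the weights in the open interval $(m,N)$ within that interval. Axiom 7 allows these raises one at a time, heaviest first, so $v$ still uses $p_1$, a contradiction.
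\end{proof}

\section{Tightness of the Conventions}\label{sec:tight}

We now show that on simple graphs no proof of Theorem~\ref{thm:mst} can simply omit either of the two conventions in Section~\ref{sec:axioms}.

\begin{proposition}\label{prop:false}
On simple graphs, Axioms 1--5 no longer force a minimum spanning tree after either of the following changes:
\begin{enumerate}
\item monotonicity is required only for edges that $f$ omits under some weighting of the same graph;
\item robustness is required only for deletions that leave the graph connected.
\end{enumerate}
\end{proposition}

\begin{proof}
We give a routing function for each case.
\begin{description}
\item[Monotonicity] Run Kruskal's algorithm on a fixed order of node pairs, ignoring the weights. This rule is robust, as in the proof of Theorem~\ref{thm:mst}. Axioms 2, 3, 5 and the weakened Axiom 4 hold because the tree does not depend on the weights. For the same reason the tree is not always minimum.

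\item[Robustness] Use the MST rule, except when $G$ is a triangle on $d,a,b$ (with $a$ the earlier name) in which $(a,b)$ is strictly lightest. In that case omit $(d,a)$ if
\[
W(d,a)-W(a,b)>2\bigl(W(d,b)-W(a,b)\bigr),
\]
and omit $(d,b)$ otherwise. This rule is scale and shift invariant, and it omits any edge of the triangle that is heavy enough. In the exceptional case one of $a,b$ uses the lightest edge and the other has only one available edge. So every node still takes its earliest available edge, which gives Axiom 5.

Deleting an edge of a triangle leaves a tree, in which any surviving route is forced. No triangle arises from another simple graph by deleting a non-bridge. Hence the weakened Axiom 1 holds. However, for $W(a,b)=1$, $W(d,b)=3$ and $W(d,a)=4$ the rule omits $(d,b)$, and its tree has weight $5$ while the minimum is $4$.\qedhere
\end{description}
\end{proof}

The last example locates the gap in the proof in~\cite{LTZ}, which uses only spanning subgraphs of $G$. The induction there reaches the missing edge $(d,b)$ and compares it with the first hop of $b$. That first hop is lighter, so the factor by which the weights are to be scaled is negative, and Axiom 2 does not apply.

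If parallel edges are allowed, they can do the work of the new nodes.

\begin{proposition}
If $f$ is defined on all connected graphs with parallel edges allowed, then Axioms 1--5 force a minimum spanning tree even when robustness is required only for non-bridges.
\end{proposition}

\begin{proof}
Observation~\ref{obs:sub} still holds for connected spanning subgraphs. In Lemma~\ref{lem:local} take $H=f_d(G)+e$ in place of the fork. The edges at $v$ other than $e$ and $g$ lead to its children in both $H-e$ and $H-g$. So exactly $e$ and $g$ are available to $v$ in both trees, and the lemma follows as before.

In the proof of Theorem~\ref{thm:mst}, replace the two edges through $c_i$ by one new edge parallel to $(v_{i-1},v_i)$, again with weights increasing along $Q$. By the lemma no new edge is a first hop, so the tree is still $T$. Now keep only $Q$ and the edges of $T$ other than $(v_0,v_1),\ldots,(v_{k-1},v_k)$. This subgraph is connected and spanning, and it contains the routes of $y$ and $v_k$. Any edge off $Q$ at an inner node of $Q$ leads into a pendant subtree that does not contain $d$. So the first hops of the inner nodes lie on $Q$, and the first one that goes forward gives the same contradiction.
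\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:mst} separates the roles of the axioms. Scale invariance, shift invariance, monotonicity and first hop are used only in Lemma~\ref{lem:local}, where a leaf chooses between two edges. The passage from this local choice to global optimality uses robustness alone. Thus any other requirements that make each node take a lightest available edge will also force a minimum spanning tree, when combined with Axiom~1 in the form used here.

For shortest paths and weakest links we have proved the implications stated in the theorems of~\cite{LTZ}. We have not re-examined their converses, or the claims there that each individual axiom is necessary.

\end{document}
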